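\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}^d}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Population Flows Determine Monotone Mean-Field Games\\ up to Scaling, Shaping and Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inverse reinforcement learning (IRL) for continuous-time mean-field games (MFGs) in which only the population density is observed. The diffusion matrix, the Hamiltonian, the nonlinear interaction and the discount rate are all unknown, and none of them is assumed to be parametric or analytic. We prove that strict monotonicity, the standard condition for uniqueness of the equilibrium, also gives uniqueness for the inverse problem. The data are the equilibrium flows that start in an arbitrarily small $L^1$ ball of smooth densities, observed for an arbitrarily short time. They determine the diffusion. They also determine the Hamiltonian at the momenta that agents use, and the interaction on the ball, up to one scale factor, reward shaping and an explicit change of discount rate. The competing game need not be monotone. The discount rate is itself determined for local interactions and, from the full family of infinite-horizon flows, for pairwise interactions. In the maximum causal entropy model the scale factor disappears, so the reward is recovered up to shaping although no action is observed. Finally, we extend the result to stationary games with entry and exit, where steady-state densities suffice.
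\end{abstract}

\noindent\textbf{Keywords}: Identifiability, inverse reinforcement learning, maximum causal entropy, mean-field games, monotonicity.

\section{Introduction}

A mean-field game (MFG) describes a large population of agents, each of whom optimizes against the distribution of the others \cite{HMC,LL}. In continuous time, an equilibrium solves a Hamilton--Jacobi--Bellman (HJB) equation for the value function, coupled to a Fokker--Planck equation for the population density. The basic uniqueness result is due to Lasry and Lions: if agents dislike crowding in a monotone sense, then there is at most one equilibrium. Lions extended this condition to congestion models, in which the cost of moving depends on the local density (see \cite{AP}).

In applications such as traffic and crowd motion, the objectives of the agents are unknown. Inverse reinforcement learning (IRL) seeks to infer them from equilibrium behavior, in order to predict the response to a new situation. This faces two difficulties. First, the data are often aggregate: one records where the agents are, but not their actions, paths or values. Second, even a fully observed policy says little about a single agent. The reward is ambiguous up to shaping \cite{NHR,CCS}. The discount factor and the law of the preference shocks are not identified \cite{Rust,MT}, and a model of rationality can be traded against the reward \cite{AM}. The maximum causal entropy principle \cite{ZBD} settles the last choice by convention.

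IRL for MFGs has mostly been developed in discrete time, with a prescribed discount factor and model of rationality \cite{Yang,Chen,AKS1}. Anahtarci, Kariksiz and Saldi \cite{AKS2} place a nonlinear reward in a reproducing kernel Hilbert space and compute a policy consistent with one observed equilibrium; see \cite{Alkir} for average rewards. They leave open the continuous-time inverse problem for the HJB and Fokker--Planck equations. Liao et al.\ \cite{Liao} give rank conditions and finite-sample bounds for linearly parameterized rewards in finite entropy-regularized games, from state-action data. Lambrecht and Lauri\`ere \cite{LaLa} study linear-quadratic games observed through means and covariances.

A separate literature treats MFGs as inverse problems for partial differential equations. Ding, Li, Osher and Yin \cite{DLOY} reconstruct a ground metric or a convolution kernel numerically from the density and the velocity field. Liu, Mou and Zhang \cite{LMZ} prove that analytic local costs are determined by the map from the initial density to the initial value function. Further results in this direction include \cite{Klib,RSW,LLZ}. These theorems use measurements of the value function, and the Hamiltonian is known or has a prescribed form. Identification of drift and diffusion from time marginals has been studied for processes without strategic interaction \cite{Guan,Marg}. To our knowledge, no earlier result determines a general Hamiltonian together with a general nonlinear interaction from densities alone.

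This paper proves such a result. Its contributions are the following: (i) identification: for a strictly monotone game, with local, nonlocal or congestion interactions and in any dimension, we describe every game that has the same density flows (Theorem~\ref{thm:main}), and the description is exact in infinite horizon (Proposition~\ref{prop:converse}); (ii) maximum causal entropy: in this model the flows determine the policy, and for a given discount rate they determine the reward up to shaping (Corollary~\ref{cor:maxent}); (iii) discounting: the discount rate is identified for local and for pairwise interactions, although it is not identified for general ones (Theorem~\ref{thm:discount}); and (iv) stationary data: in games with entry and exit, steady-state densities already identify the model (Theorem~\ref{thm:stat}).

The proof has two parts. A very small subpopulation acts as a tracer, which reveals the diffusion and the drift. Then, if two Hamiltonians explain the same drifts, the change of momentum between them sends the gradient of every value function to a gradient. Monotonicity makes the family of value functions so large that this change must be a dilation plus a fixed gradient. The gradient condition appears as a constraint in \cite{DLOY}, and symmetry restrictions play a related role in static choice models \cite{AR}. The new step is Proposition~\ref{prop:var}, which turns strict monotonicity into rigidity through a fixed point argument. It uses neither the master equation nor differentiability with respect to the initial density.

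\section{Preliminaries}

The state space is the torus $\T=\R^d/\mathbb Z^d$, $d\ge1$. We write $D$ for the spatial gradient, $B:B'=\sum_{ij}B_{ij}B'_{ij}$, and $\ip{f}{g}=\int f\cdot g\,dx$. Let $\D$ be the set of smooth, strictly positive probability densities, and let $\D_R\triangleq\{m\in\D:R^{-1}\le m\le R\}$.

A game is a tuple $\Gamma=(\Lambda,H,K,\rho,T,G)$ with the following components.
\begin{itemize}
\item The diffusion $\Lambda(x)$ is a smooth, symmetric, positive definite matrix. We put $Lv\triangleq\Lambda:D^2v$ and denote the adjoint by $L^*$.
\item The Hamiltonian $H(x,p,s)$ is smooth on $\T\times\R^d\times(0,\infty)$, and $H_{pp}$ is positive definite. The flux $J\triangleq sH_p$ tends to $0$ as $s\downarrow0$, for each $(x,p)$.
\item The nonlocal cost $K:\D\to C^\infty(\T)$ is bounded in every $C^k$. On each $\D_R$ it is continuous from $L^1$ to $C^0$.
\item The discount rate is $\rho\ge0$ and the horizon is $T\in(0,\infty]$. If $T=\infty$, then $\rho>0$. If $T<\infty$, there is a terminal cost $G:\D\to C^\infty(\T)$.
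\end{itemize}
Given a flow of densities $\mu(t)$, an agent moves by $dX=v\,dt+\sqrt{2\Lambda(X)}\,dW$ and earns the running reward $r(X,v,\mu(t,X))-K(\mu(t))(X)$. The Hamiltonian is $H(x,p,s)=\sup_v\{r(x,v,s)-v\cdot p\}$, so $s$ stands for the local density. The minimal discounted cost $u$ and the density $\mu$ satisfy
\begin{equation}\label{eq:mfg}
\begin{aligned}
-\partial_tu-Lu+\rho u+H(x,Du,\mu)&=K(\mu(t)),\\
\partial_t\mu-L^*\mu-\Div J(x,Du,\mu)&=0.
\end{aligned}
\end{equation}

\begin{definition}
An equilibrium starting from $m\in\D$ is a solution $(u,\mu)$ of \eqref{eq:mfg} on $[0,T]$, or on $[0,\infty)$, such that $\mu(0)=m$, $\mu(t)\in\D$, $u$ is bounded, and both functions are $C^1$ in time with values in every $C^k(\T)$. If $T<\infty$, we also require $u(T)=G(\mu(T))$.
\end{definition}

The maximum causal entropy model is a special case. Let $\sA$ be a finite action set, with smooth velocities $b(x,a)$ that are distinct and affinely span $\R^d$ at each $x$. Adding the entropy of the policy to a smooth reward $r(x,a,s)$ gives
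\begin{equation}\label{eq:soft}
H(x,p,s)=\log\sum_{a\in\sA}e^{r(x,a,s)-b(x,a)\cdot p},\qquad
\pi_t(a|x)\propto e^{r(x,a,\mu(t,x))-b(x,a)\cdot Du(t,x)}.
\end{equation}
Other regularizers give other Hamiltonians. By leaving $H$ unknown, we leave the actions, their costs and the regularizer unknown.

For $v,v'\in C^\infty(\T)$ and $m,m'\in\D$, define
\begin{align*}
\cE(v,m;v',m')\triangleq{}&\ip{H(\cdot,Dv',m')-H(\cdot,Dv,m)+K(m)-K(m')}{m-m'}\\
&+\ip{J(\cdot,Dv,m)-J(\cdot,Dv',m')}{Dv-Dv'}.
\end{align*}

\begin{definition}
The game is strictly monotone if $\cE(v,m;v',m')>0$ whenever $m\ne m'$ and, when $T<\infty$, if also $\ip{G(m)-G(m')}{m-m'}\ge0$ for all $m,m'$.
\end{definition}

When $m=m'$, strict convexity in $p$ gives $\cE\ge0$, with equality only if $Dv=Dv'$. Hence, in a strictly monotone game, $\cE\geq0$ always, and $\cE=0$ forces $m=m'$ and $Dv=Dv'$.

This definition contains the usual conditions. If $H=H_0(x,p)-f(x,s)$, it holds when $m\mapsto f(\cdot,m)+K(m)$ is strictly monotone in the sense of Lasry and Lions. An example is $f=0$ and $K(m)=\int k(\cdot,y)m(y)\,dy$ with a periodized Gaussian kernel $k$. It also holds when $K$ is monotone and $H$ satisfies Lions' condition
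\[
\begin{pmatrix}-H_s&\frac s2H_{ps}^\top\\ \frac s2H_{ps}&sH_{pp}\end{pmatrix}>0 .
\]
In both cases $G$ is taken to be monotone. The next result is the classical Lasry--Lions argument \cite{LL}.

\begin{proposition}\label{prop:LL}
Any two equilibria of a strictly monotone game satisfy
\begin{equation}\label{eq:LL}
\ip{u(0)-u'(0)}{\mu(0)-\mu'(0)}\ge\int_0^Te^{-\rho t}\,\cE(u,\mu;u',\mu')\,dt.
\end{equation}
In particular, there is at most one equilibrium starting from each $m$.
\end{proposition}

\begin{proof}
Integration by parts in \eqref{eq:mfg} gives $\frac{d}{dt}\big(e^{-\rho t}\ip{u-u'}{\mu-\mu'}\big)=-e^{-\rho t}\cE$. The boundary term at $T$ is nonnegative if $T<\infty$, and it vanishes if $T=\infty$. This proves \eqref{eq:LL}. If $\mu(0)=\mu'(0)$, then $\mu=\mu'$ and $u-u'=\gamma(t)$ with $\gamma'=\rho\gamma$. The terminal condition, or boundedness, gives $\gamma=0$.
\end{proof}

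\section{The Density-Based IRL Problem}

This section specifies the data and lists the transformations of a game that the data cannot detect.

Let $\Gamma$ be the true game and $\tilde\Gamma$ a competing one. Objects associated with $\tilde\Gamma$ carry a tilde. The observed initial densities form a ball
\[
\cO\triangleq\{m\in\D:\|m-\bar m\|_{L^1}<r_0\},\qquad \cO_R\triangleq\cO\cap\D_R,
\]
where $\bar m\in\D$ and $r_0>0$ are arbitrary. A large $r_0$ gives $\cO=\D$.

\begin{assumption}\label{ass}
The game $\Gamma$ is strictly monotone. For each $m\in\cO$ there are equilibria $(u,\mu)$ of $\Gamma$ and $(\tilde u,\tilde\mu)$ of $\tilde\Gamma$, both starting from $m$, such that:
\begin{enumerate}[(i)]
\item $\mu(t)=\tilde\mu(t)$ on some interval $[0,\tau_m]$ with $\tau_m>0$;
\item for each $R$ there are $\tau>0$ and $C$ such that, for all $m\in\cO_R$, both equilibria are defined on $[0,2\tau]$ and satisfy $|u|+|Du|+\mu+1/\mu\le C$ there.
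\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:growth}
Part (ii) is automatic under standard growth conditions on both games: $|H|\le C(1+|p|^2)$, $H_p$ is bounded for bounded $p$ uniformly in $(x,s)$, and $G$ is bounded. Indeed, the maximum principle bounds $u$, and the interior gradient estimate \cite[Ch.~V]{LSU} bounds $Du$. The drift is then bounded, and Aronson's estimates \cite{Aro} bound $\mu$ from above and below. This covers \eqref{eq:soft} with bounded $r$. We state (ii) separately so that unbounded couplings are included whenever such bounds are available.
\end{remark}

We write $U(m)\triangleq u(0,\cdot)$ and $\tilde U(m)\triangleq\tilde u(0,\cdot)$ for the initial values of these equilibria. Neither is observed. The set of momenta that agents use is
\[
\Sigma\triangleq\{(x,DU(m)(x)):x\in\T,\ m\in\cO\}.
\]
If $T=\infty$ and $\cO=\D$, uniqueness gives $u(t)=U(\mu(t))$. In that case $\Sigma$ contains every momentum used at any time in any equilibrium, and the values of $H$ away from $\Sigma$ have no effect on these equilibria.

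\begin{definition}\label{def:equiv}
The game $\tilde\Gamma$ is equivalent to $\Gamma$ on $\cO$ if there are a constant $c>0$, functions $\phi,h\in C^\infty(\T)$ and a map $\kappa:\cO\to\R$ such that:
\begin{enumerate}
\item[(E1)] $\tilde\Lambda=\Lambda$;
\item[(E2)] the function $\tilde H(x,cp+D\phi(x),s)-cH(x,p,s)-h(x)$ and all its $p$-derivatives vanish for $(x,p)\in\Sigma$ and $s>0$;
\item[(E3)] $\tilde K(m)=cK(m)+\tilde\rho\phi-L\phi+h+\kappa(m)+c(\tilde\rho-\rho)U(m)$ for all $m\in\cO$.
\end{enumerate}
\end{definition}

Here $c$ is the unit in which rewards are measured and $\phi$ is a shaping potential. The function $h$ moves a term between $H$ and $K$, and $\kappa(m)$ is a payment that no agent can influence. The last term compensates for a change of discount rate.

\begin{proposition}\label{prop:converse}
Let $T=\tilde T=\infty$, and let $\Gamma$ be strictly monotone with an equilibrium from every $m\in\D$. If $\tilde\Gamma$ is equivalent to $\Gamma$ on $\D$, then every equilibrium flow of $\Gamma$ is an equilibrium flow of $\tilde\Gamma$.
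\end{proposition}

\begin{proof}
Let $(u,\mu)$ be an equilibrium of $\Gamma$, so that $u(t)=U(\mu(t))$. By (E3), $\kappa(\mu(t))$ is bounded and continuous in $t$. Put
\[
\tilde u(t)\triangleq cu(t)+\phi+\int_t^\infty e^{-\tilde\rho(t'-t)}\kappa(\mu(t'))\,dt'.
\]
By (E2), $\tilde H_p(x,D\tilde u,\mu)=H_p(x,Du,\mu)$, so the two Fokker--Planck equations coincide. Moreover,
\[
-\partial_t\tilde u-L\tilde u+\tilde\rho\tilde u+\tilde H(x,D\tilde u,\mu)=cK(\mu)+c(\tilde\rho-\rho)u+\tilde\rho\phi-L\phi+h+\kappa(\mu)=\tilde K(\mu).\qedhere
\]
\end{proof}

Our main theorem shows that there is no other ambiguity. Assumption~\ref{ass} is in force in Sections~\ref{sec:drift}--\ref{sec:discount}.

\section{Recovery of the Diffusion and the Drift}\label{sec:drift}

A density flow directly reveals only the divergence of the flux. In this section we show that the family of flows reveals the drift itself. We begin with estimates from linear theory.

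\begin{proposition}\label{prop:est}
Fix $R$, and let $\tau$ be as in Assumption~\ref{ass}. For both games, the following bounds hold uniformly in $m\in\cO_R$.
\begin{enumerate}[(i)]
\item $Du$ is H\"older continuous on $[0,\tau]\times\T$, and $|\ip{\zeta}{\mu(t)-m}|\le C_\zeta t$ for smooth $\zeta$ and $t\le\tau$.
\item For each $t\in(0,\tau)$, the functions $u(t)$ and $\mu(t)$ are bounded in every $C^k$.
\item $\|U(m)\|_{C^{2+1/2}}\le C(1+\|m\|_{C^{1/2}})$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $[0,2\tau]$ the system reads $-\partial_tu-Lu=f$ and $\partial_t\mu-L^*\mu=\Div J$, where $f=K-H-\rho u$ and $J$ are bounded. The first equation runs backward, so $t=0$ is an interior time for it. Interior $L^q$ estimates and Sobolev embedding \cite[Chs.~II, IV]{LSU} show that $Du$ is bounded in $C^{1/2}$ in space and $C^{1/4}$ in time on $[0,3\tau/2]$. The weak form of the second equation gives the rest of (i).

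We use two further standard estimates \cite{Lun}. First, $e^{tL^*}$ is bounded on $C^{1/2}$, is smoothing for $t>0$, and satisfies
\[
\|e^{tL^*}\Div J\|_{C^{\gamma+1/2}}\le Ct^{-3/4}\|J\|_{C^\gamma}\qquad(\gamma\ge0,\ 0<t\le2\tau).
\]
Second, if $f(t)$ is bounded in $C^\gamma$ with $\gamma$ not an integer, then $u(t)$ is bounded in $C^{2+\gamma}$ away from the right endpoint of the time interval. This is the Schauder estimate in the space variable, applied after a cutoff in time.

Duhamel's formula and the first estimate give $\|\mu(t)\|_{C^{1/2}}\le C(1+\|m\|_{C^{1/2}})$. The same bound then holds for $f(t)$, and (iii) follows. For (ii), suppose that $\mu$ and $Du$ are bounded in $C^\gamma$ on a time interval. Then so are $J$ and $f$, and the two estimates bound $\mu$ and $Du$ in $C^{\gamma+1/2}$ on any interior subinterval. Start from $\gamma=0$ and iterate.
\end{proof}

The next property is an analogue of Browder's condition (S) for monotone operators.

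\begin{proposition}\label{prop:S}
Let $m,m_n\in\cO_R$. If $\ip{U(m_n)-U(m)}{m_n-m}\to0$, then $m_n\to m$ weakly and $DU(m_n)\to DU(m)$ uniformly. Consequently, $DU$ is continuous from $(\cO_R,L^1)$ to $C^0$, and
\begin{equation}\label{eq:strict}
\ip{U(m)-U(m')}{m-m'}>0\qquad\text{for all } m\ne m'\text{ in }\cO.
\end{equation}
\end{proposition}

\begin{proof}
Let $(u_n,\mu_n)$ and $(u,\mu)$ be the equilibria. It suffices to show that every subsequence has a further subsequence along which the conclusion holds. By \eqref{eq:LL}, we may thus assume that $\cE(u_n(t),\mu_n(t);u(t),\mu(t))\to0$ for almost every $t\in(0,\tau)$.

Fix such a $t$. By Proposition~\ref{prop:est}(ii), $(u_n(t),\mu_n(t))$ is precompact in $C^\infty$. Each limit point $(v,\nu)$ has $\nu\in\D$ and $\cE(v,\nu;u(t),\mu(t))=0$. Hence $\nu=\mu(t)$ and $Dv=Du(t)$. So $\mu_n(t)\to\mu(t)$ and $Du_n(t)\to Du(t)$ uniformly. Letting $t\downarrow0$ and using Proposition~\ref{prop:est}(i) proves the first claim.

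Continuity follows because $U$ is bounded on $\cO_R$. Finally, the left side of \eqref{eq:strict} is nonnegative by \eqref{eq:LL}. If it were zero, the first claim for the constant sequence $m_n=m'$ would give $m'=m$.
\end{proof}

We now introduce the tracers. Fix $m\in\cO$ and $x_0\in\T$. Let $w\in C_c^\infty(\R^d)$ satisfy $\int w=0$ and $m(x_0)+w>0$, and set
\begin{equation}\label{eq:bump}
m^\eps(x)\triangleq m(x)+w\big((x-x_0)/\eps\big).
\end{equation}
For small $\eps$, these densities lie in a fixed $\cO_R$, and $m^\eps\to m$ in $L^1$. We can prescribe any value $m(x_0)+w(0)=s>0$ and any gradient $Dw(0)$, since the mass can be balanced by a wide, shallow bump away from the origin.

\begin{proposition}\label{prop:drift}
We have $\tilde\Lambda=\Lambda$. For all $m\in\cO$, $x\in\T$ and $s>0$,
\begin{equation}\label{eq:drift}
\tilde H_p(x,D\tilde U(m)(x),s)=H_p(x,DU(m)(x),s).
\end{equation}
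\end{proposition}

\begin{proof}
The two flows have the same time derivative at $t=0$. Thus, for all $m\in\cO$ and smooth $\zeta$,
\begin{equation}\label{eq:weak}
\int m\,(\Lambda-\tilde\Lambda):D^2\zeta\,dx=\int\big[J(x,DU(m),m)-\tilde J(x,D\tilde U(m),m)\big]\cdot D\zeta\,dx.
\end{equation}
Apply this to $m^\eps$ and the test function $\zeta((x-x_0)/\eps)$, where $\zeta\in C_c^\infty(\R^d)$. The right side is $O(\eps^{d-1})$. With $B=(\Lambda-\tilde\Lambda)(x_0)$, the left side is $\eps^{d-2}\big(\int w\,B:D^2\zeta\,dy+o(1)\big)$. Hence $B:D^2w=0$ on $\R^d$. For $w\ne0$, the Fourier transform shows that $\xi^\top B\xi$ vanishes on an open set, so $B=0$. This proves $\tilde\Lambda=\Lambda$, and the left side of \eqref{eq:weak} is zero.

Next, we claim that $D\tilde U(m^\eps)\to D\tilde U(m)$ uniformly. By Proposition~\ref{prop:est}(i), $\tilde U(m^\eps)$ is precompact in $C^1$. Let $v$ be a limit point. We pass to the limit in \eqref{eq:weak}, using Proposition~\ref{prop:S}, and subtract \eqref{eq:weak} for $m$. This gives
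\[
\int m\,\big[\tilde H_p(x,Dv,m)-\tilde H_p(x,D\tilde U(m),m)\big]\cdot D\zeta\,dx=0,
\]
for smooth $\zeta$ and hence for $\zeta\in C^1$. Choosing $\zeta=v-\tilde U(m)$ and using strict convexity gives $Dv=D\tilde U(m)$, as claimed.

Now put
\[
Z(s)\triangleq J(x_0,DU(m)(x_0),s)-\tilde J(x_0,D\tilde U(m)(x_0),s).
\]
Return to \eqref{eq:weak} with $m^\eps$ and the rescaled test function, divide by $\eps^{d-1}$, and let $\eps\to0$. We obtain $\int Z(m(x_0)+w)\cdot D\zeta\,dy=0$ for all $\zeta$. Therefore $Z'(m(x_0)+w)\cdot Dw=0$ everywhere. Since $m(x_0)+w(0)>0$ and $Dw(0)$ are arbitrary, $Z$ is constant on $(0,\infty)$. It tends to $0$ as $s\downarrow0$, so $Z=0$. This is \eqref{eq:drift} at $x_0$.
\end{proof}

\section{Rigidity and the Identification Theorem}

It remains to pass from drifts to rewards. The following proposition concerns only the true game. It says that the value functions $U(m)$ cannot satisfy a nondegenerate first-order constraint.

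\begin{proposition}\label{prop:var}
Let $N(x,p)$ be a smooth real function on an open set $\Omega\supset\Sigma$.
\begin{enumerate}[(i)]
\item If $\int N(x,DU(m))\,dx$ does not depend on $m\in\cO$, then $\Div\big[N_p(\cdot,DU(m))\big]=0$ for every $m\in\cO$.
\item If $N=0$ on $\Sigma$, then all $p$-derivatives of $N$ vanish on $\Sigma$.
\item If $N_p=0$ on $\Sigma$, then $N(x,DU(m)(x))$ does not depend on $m\in\cO$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $m\in\cO$. The set
\[
\mathcal B\triangleq\Big\{w\in C^{1/2}(\T):\int w=0,\ \|w\|_{C^{1/2}}\le r\Big\}
\]
is convex and compact in $C^0$. Let $\eta_\delta$ be a standard mollifier, and put $m_w\triangleq m+\eta_\delta*w$. Choose $r>0$ so small that all $m_w$ lie in a fixed $\cO_R$ and all segments joining $(x,DU(m)(x))$ to $(x,DU(m_w)(x))$ lie in a fixed compact subset of $\Omega$. By the continuity in Proposition~\ref{prop:S}, $r$ can be chosen independently of $\delta$. Define
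\[
Y_w(x)\triangleq\int_0^1N_p\big(x,(1-\theta)DU(m)(x)+\theta DU(m_w)(x)\big)\,d\theta.
\]
By Proposition~\ref{prop:est}(iii), $\|\Div Y_w\|_{C^{1/2}}\le M$, with $M\ge1$ independent of $w$ and $\delta$. Put $\lambda=r/M$. Then
\[
w\longmapsto\lambda\Div Y_w
\]
maps $\mathcal B$ into itself. It is continuous in $C^0$. Indeed, if $w_n\to w$, then $Y_{w_n}\to Y_w$ uniformly by Proposition~\ref{prop:S}. The divergences converge as distributions, and hence uniformly, because $\mathcal B$ is compact.

Schauder's fixed point theorem gives $w_\delta\in\mathcal B$ with $w_\delta=\lambda\Div Y_{w_\delta}$. Write $m_\delta=m_{w_\delta}$. By the hypothesis on $N$,
\begin{align*}
0&=\int\big[N(x,DU(m_\delta))-N(x,DU(m))\big]dx\\
&=\ip{Y_{w_\delta}}{DU(m_\delta)-DU(m)}=-\lambda^{-1}\ip{U(m_\delta)-U(m)}{w_\delta}.
\end{align*}
Since $\|m_\delta-m-w_\delta\|_\infty=O(\delta^{1/2})$ and $U$ is bounded on $\cO_R$, it follows that
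\[
\ip{U(m_\delta)-U(m)}{m_\delta-m}\to0\qquad\text{as }\delta\to0.
\]
Proposition~\ref{prop:S} now shows that $w_\delta\to0$ weakly and $Y_{w_\delta}\to N_p(\cdot,DU(m))$ uniformly. Passing to the limit in $w_\delta=\lambda\Div Y_{w_\delta}$ proves (i).

(ii) Apply (i) to $\chi(x)N(x,p)$, first with $\chi=1$ and then with any smooth $\chi$. We get $D\chi\cdot N_p(\cdot,DU(m))=0$ for all $\chi$. Hence $N_p=0$ on $\Sigma$. Induction gives the higher derivatives.

(iii) Fix $x$. The set $\Sigma_x=\{DU(m)(x):m\in\cO\}$ is connected, because any two densities in $\cO$ are joined by a segment in some $\cO_R$. It consists of critical points of the smooth function $N(x,\cdot)$. By Sard's theorem, $N(x,\Sigma_x)$ is an interval of measure zero, that is, a point.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $\psi(x,p)$ be a smooth $\R^d$-valued map on an open set containing $\Sigma$. Suppose that $\psi(\cdot,DU(m))$ is the gradient of a function on $\T$ for every $m\in\cO$. Then there are $c\in\R$ and $\phi\in C^\infty(\T)$ such that
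\[
\psi(x,p)=cp+D\phi(x)\quad\text{and}\quad\psi_p(x,p)=cI\qquad\text{on }\Sigma.
\]
\end{proposition}

\begin{proof}
Let $Z$ be a smooth divergence-free vector field. Then $\int Z\cdot\psi(x,DU(m))\,dx=0$ for all $m$. Fix $m$ and put $\Psi_{ij}(x)=\partial_{p_j}\psi_i(x,DU(m)(x))$. Proposition~\ref{prop:var}(i), applied to $N=Z\cdot\psi$, gives
\[
\sum_{i,j}\big(Z_i\,\partial_j\Psi_{ij}+\Psi_{ij}\,\partial_jZ_i\big)=0.
\]
Constant fields $Z$ show that $\sum_j\partial_j\Psi_{ij}=0$ for each $i$. The fields $Z=e\cos(2\pi k\cdot x+\theta)$, with $k\in\mathbb Z^d$ and $e\perp k$, then show that $e^\top\Psi(x)k=0$. So every nonzero integer vector is an eigenvector of $\Psi(x)$, and $\Psi(x)$ is a multiple of the identity. For $d=1$ this is trivially true. Since $\sum_j\partial_j\Psi_{ij}=0$, the multiple is a constant $c(m)$.

For $m,m'\in\cO$, the function $U(m)-U(m')$ has a critical point $x$. There $DU(m)(x)=DU(m')(x)$, so $c(m)=c(m')$. Thus $\psi_p=cI$ on $\Sigma$ for a single constant $c$. By Proposition~\ref{prop:var}(iii), applied to each component of $\psi-cp$, the gradient field $\psi(\cdot,DU(m))-cDU(m)$ does not depend on $m$. We call it $D\phi$.
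\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the game $\tilde\Gamma$ is equivalent to $\Gamma$ on $\cO$, and $D\tilde U(m)=cDU(m)+D\phi$ for every $m\in\cO$. If $H$ and $\tilde H$ are real analytic in $p$, then (E2) holds for all $(x,p,s)$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:drift} gives (E1).

\emph{Step 1: the change of momentum.} The map $(x,q)\mapsto(x,\tilde H_p(x,q,1))$ is an injective local diffeomorphism. Hence the equation
\[
\tilde H_p(x,\psi(x,p),1)=H_p(x,p,1)
\]
defines a smooth map $\psi$ on an open set. By \eqref{eq:drift}, this set contains $\Sigma$, and $\psi(\cdot,DU(m))=D\tilde U(m)$. Proposition~\ref{prop:rigid} gives $D\tilde U(m)=cDU(m)+D\phi$. Differentiating the definition of $\psi$ gives $c\tilde H_{pp}=H_{pp}$ at corresponding points, so $c>0$.

\emph{Step 2: the Hamiltonian.} Put
\[
n(x,p,s)\triangleq\tilde H(x,cp+D\phi(x),s)-cH(x,p,s).
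\]
By \eqref{eq:drift}, $n_p=0$ on $\Sigma\times(0,\infty)$. Apply Proposition~\ref{prop:var}(ii) and (iii) for each fixed $s$. On $\Sigma\times(0,\infty)$, all $p$-derivatives of $n$ of positive order vanish, and $n$ equals the smooth function $h(x,s)\triangleq n(x,DU(\bar m)(x),s)$.

\emph{Step 3: the interaction.} Fix $m\in\cO$ and put $v=(\tilde u-\phi)/c$, so that $Dv(0)=Du(0)$. On $[0,\tau_m]$, the difference of the two Fokker--Planck equations is
\[
\Div\Big(\mu\big[H_p(x,Dv,\mu)-H_p(x,Du,\mu)+c^{-1}n_p(x,Dv,\mu)\big]\Big)=0.
\]
The bracket vanishes at $t=0$, and $n_{pp}$ and $n_{ps}$ vanish on $\Sigma\times(0,\infty)$. Differentiating at $t=0$ therefore gives
\[
\Div\big(m\,H_{pp}(x,DU(m),m)\,D\partial_t(v-u)(0)\big)=0.
\]
Testing with $\partial_t(v-u)(0)$ shows that this function is constant in $x$. So is $(v-u)(0)$. Subtracting $c$ times the HJB equation of $\Gamma$ from that of $\tilde\Gamma$ at $t=0$, we obtain
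\begin{equation}\label{eq:K}
\tilde K(m)-cK(m)=\tilde\rho\phi-L\phi+h(\cdot,m)+\kappa(m)+c(\tilde\rho-\rho)U(m)
\end{equation}
for some number $\kappa(m)$.

\emph{Step 4: $h$ does not depend on $s$.} Apply \eqref{eq:K} to the densities \eqref{eq:bump}, with $m^\eps(x_0)=s$. Subtract its value at a point $x_1\ne x_0$ from its value at $x_0$, which removes $\kappa$. Let $\eps\to0$, using the continuity of $K$, $\tilde K$ and $DU$. Comparison with the same difference for $m$ gives $h(x_0,s)=h(x_0,m(x_0))$ for every $s>0$. This proves (E2) and (E3).

Finally, for each $(x,s)$, the function in (E2) has a vanishing Taylor series in $p$ at the point $DU(\bar m)(x)$. If it is analytic in $p$, it vanishes identically.
\end{proof}

\begin{remark}
Proposition~\ref{prop:rigid} makes the recovery of momenta a linear problem. Once the drifts $b_m=-H_p(\cdot,DU(m),1)$ are known, one seeks a smooth map $P(x,v)$ such that $\int Z\cdot P(x,b_m(x))\,dx=0$ for all $m\in\cO$ and all divergence-free $Z$. On the observed pairs $(x,b_m(x))$, and modulo gradients $D\phi(x)$, the solutions form a line. It is spanned by the true map from velocity to momentum.
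\end{remark}

For the maximum causal entropy model, the scale is determined as well.

\begin{corollary}\label{cor:maxent}
Suppose that both Hamiltonians have the form \eqref{eq:soft}, with the same velocities and with rewards $r$ and $\tilde r$. Then $c=1$, and the initial policies of the two games agree for every $m\in\cO$. If $\tilde\rho=\rho$, the total rewards $\mathcal R(x,a,m)=r(x,a,m(x))-K(m)(x)$ satisfy
\[
\tilde{\mathcal R}(x,a,m)=\mathcal R(x,a,m)+b(x,a)\cdot D\phi+L\phi-\rho\phi-\kappa(m),\qquad m\in\cO.
\]
\end{corollary}

\begin{proof}
The Hamiltonians are analytic in $p$, so (E2) holds everywhere. Fix $(x,s)$ and a vector $e$ for which the numbers $-b(x,a)\cdot e$ are distinct. Let $\delta>0$ be the gap between the two largest. As $\theta\to\infty$,
\begin{align*}
cH(x,\theta e,s)+h(x)&=\ell_1(\theta)+C_1e^{-\delta\theta}(1+o(1)),\\
\tilde H(x,c\theta e+D\phi(x),s)&=\ell_2(\theta)+C_2e^{-c\delta\theta}(1+o(1)),
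\end{align*}
where $\ell_1,\ell_2$ are affine and $C_1,C_2>0$. The left sides are equal, so $\ell_1=\ell_2$ and then $c=1$. The functions $p\mapsto e^{-b(x,a)\cdot p}$ are linearly independent, so $\tilde r=r+b\cdot D\phi+h$. The statement on policies follows from $D\tilde U=DU+D\phi$, and the one on rewards follows from (E3).
\end{proof}

\begin{remark}
These results also identify responses to interventions. Suppose that $T=\tilde T=\infty$, $\cO=\D$, $\tilde\rho=\rho$, and (E2) holds everywhere. The computation in Proposition~\ref{prop:converse} shows that adding a toll $g$ to $K$ has the same effect on equilibrium flows as adding $cg$ to $\tilde K$. In the setting of Corollary~\ref{cor:maxent}, the two games therefore predict the same response to every toll.
\end{remark}

\section{Identification of the Discount Rate}\label{sec:discount}

Condition (E3) permits a change of discount rate, at the price of adding a multiple of $U(m)$ to the interaction. We now show that this is impossible in the two most common classes of interactions. We call $K$ \emph{pairwise} if $K(m)=\int k(\cdot,y)m(y)\,dy$ for a smooth kernel $k$, which need not be symmetric. Arbitrary local dependence through $H$ is still allowed.

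\begin{theorem}\label{thm:discount}
Under Assumption~\ref{ass}, we have $\tilde\rho=\rho$ in each of the following cases:
\begin{enumerate}[(i)]
\item $K$ and $\tilde K$ do not depend on $m$;
\item $K$ and $\tilde K$ are pairwise, $T=\infty$ and $\cO=\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\tilde\rho\ne\rho$. In case (i), (E3) shows that $DU(m)$ does not depend on $m$, which contradicts \eqref{eq:strict}.

Consider case (ii). We write $f\equiv g$ if $f-g$ is constant in $x$. By (E3), there is a smooth kernel $W$ such that
\[
U(m)\equiv Wm\triangleq\int W(\cdot,y)m(y)\,dy .
\]
The operator $W$ extends to distributions. We show that the value function of a strictly monotone pairwise game cannot have this form.

\emph{Step 1: a quadratic identity.} Since $u(t)\equiv W\mu(t)$, the system \eqref{eq:mfg} at $t=0$ gives
\begin{equation}\label{eq:master}
H(x,DWm,m)-W\Div J(\cdot,DWm,m)\equiv K(m)+LWm-\rho Wm+WL^*m .
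\end{equation}
Insert the densities \eqref{eq:bump}. As $\eps\to0$, every term except the first converges uniformly to its value at $m$. As in Step~4 of Theorem~\ref{thm:main}, we conclude that $H(x,p,s)$ does not depend on $s$ for $(x,p)\in\Sigma$. By Proposition~\ref{prop:var}(ii), neither does $H_p$. So we may replace $H$ by $H^\circ\triangleq H(\cdot,\cdot,1)$ in \eqref{eq:master}.

The right side of \eqref{eq:master} is linear in $m$. Differentiate twice in a smooth direction $\eta$ of mean zero, and write $v=W\eta$. This gives
\begin{equation}\label{eq:second}
H^\circ_{pp}[Dv,Dv]-W\Div\big(2\eta\,H^\circ_{pp}Dv+m\,H^\circ_{ppp}[Dv,Dv]\big)\equiv0,
\end{equation}
where the derivatives of $H^\circ$ are evaluated at $(\cdot,DWm)$. Since $W$ is smooth, mollification extends \eqref{eq:second} to $m=\delta_z$ and to every distribution $\eta$ of mean zero.

\emph{Step 2: choice of $z$.} Let $Q(\eta)\triangleq\ip{\eta}{W\eta}$. By \eqref{eq:strict}, $Q$ is positive on nonzero smooth functions of mean zero. Hence it is nonnegative on distributions of mean zero. Let $E_z$ be the space of distributions
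\[
\zeta\longmapsto\xi\cdot D\zeta(z)+B:D^2\zeta(z),\qquad \xi\in\R^d,\ B=B^\top.
\]
We claim that $Q$ is positive definite on $E_z$ for some $z$.

Otherwise, the symmetric matrix of $Q$ in the coordinates $(\xi,B)$ is singular for every $z$. It depends smoothly on $z$. On a small open set $\omega$ where its rank is maximal, its kernel has a smooth, nowhere vanishing section $(\xi(z),B(z))$. Let $\eta_z\in E_z$ be the corresponding distributions, and put $P=\xi\cdot D+B:D^2$. By the Cauchy--Schwarz inequality, the symmetric bilinear form of $Q$ vanishes on all pairs $\eta_z,\eta_{z'}$. For $\chi\in C_c^\infty(\omega)$, the smooth function $P^*\chi=\int\chi(z)\eta_z\,dz$ thus has mean zero and $Q(P^*\chi)=0$. Hence $P^*\chi=0$ for all $\chi$, so $P=0$ on $\omega$. This contradiction proves the claim.

Fix such a point $z$. For $\eta\in E_z$ with coordinates $(\xi,B)$,
\begin{equation}\label{eq:Q}
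Q(\eta)=\xi\cdot DW\eta(z)+B:D^2W\eta(z).
\end{equation}
The linear map $\eta\mapsto(DW\eta(z),D^2W\eta(z))$ is therefore injective on $E_z$. By dimension, it is onto the space of pairs consisting of a vector and a symmetric matrix.

\emph{Step 3: contradiction.} Take $m=\delta_z$ in \eqref{eq:second}, and let $M$ be the value of $H^\circ_{pp}$ at $(z,DW\delta_z(z))$. Choose $\eta\in E_z$, with coordinates $(\xi,B)$, such that $v=W\eta$ has
\[
Dv(z)=0,\qquad D^2v(z)=M^{-1}.
\]
The field $Y\triangleq H^\circ_{pp}Dv$ has $Y(z)=0$ and $DY(z)=I$. For every smooth $\zeta$, we thus have at the point $z$
\begin{equation}\label{eq:euler}
D(Y\cdot D\zeta)=D\zeta,\qquad D^2(Y\cdot D\zeta)=2D^2\zeta+\sum_l\partial_l\zeta\,D^2Y_l .
\end{equation}
It follows that $\eta'\triangleq-\Div(\eta Y)$ belongs to $E_z$ and has matrix coordinate $2B$.

The term with $H^\circ_{ppp}$ in \eqref{eq:second} vanishes, because $m=\delta_z$ and $Dv(z)=0$. So \eqref{eq:second} reads $Y\cdot Dv+2W\eta'\equiv0$. By \eqref{eq:euler}, the function $Y\cdot Dv$ has the same gradient and Hessian at $z$ as $2v=2W\eta$. Hence $W(\eta+\eta')$ has zero gradient and Hessian at $z$, and Step~2 gives $\eta+\eta'=0$. In particular $3B=0$. Now \eqref{eq:Q} gives $Q(\eta)=\xi\cdot Dv(z)=0$, so $\eta=0$. This contradicts $D^2v(z)=M^{-1}$.
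\end{proof}

\begin{remark}
Some restriction on $K$ is necessary. Let $T=\infty$ and $\cO=\D$, and let $H$ be independent of $s$ with at most quadratic growth. The HJB estimates then bound $U$ in every $C^k$, uniformly on $\D$. By Proposition~\ref{prop:S}, $\tilde K(m)=K(m)+(\tilde\rho-\rho)\big(U(m)-\int U(m)\,dx\big)$ is an admissible interaction. Proposition~\ref{prop:converse} shows that every $\tilde\rho>0$ explains the same flows.
\end{remark}

\section{Extension to the Stationary Setting}

The preceding results use the motion of the population. We now show that steady states suffice when the population is continually renewed, as in a traffic system with varying demand at the origins.

Agents leave at rate $\rho>0$ and maximize their expected reward until departure. They are replaced by newcomers with density $\nu\in\cO$. A stationary equilibrium is a pair $(u,\mu)\in C^\infty(\T)\times\D$ such that
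\begin{equation}\label{eq:stat}
\rho u-Lu+H(x,Du)=K(\mu),\qquad \rho\mu-L^*\mu-\Div\big(\mu H_p(x,Du)\big)=\rho\nu.
\end{equation}
The data are the pairs $(\nu,\mu)$. They contain no unit of time, so we fix that unit by taking $\tilde\rho=\rho$.

\begin{assumption}\label{ass:stat}
The Hamiltonians $H$ and $\tilde H$ do not depend on $s$ and are $O(1+|p|^2)$. The costs $K$ and $\tilde K$ are defined on all probability measures and are weakly continuous into every $C^k$. Moreover, $\ip{K(m)-K(m')}{m-m'}>0$ for all probability measures $m\ne m'$. For each $\nu\in\cO$, the two games have stationary equilibria $(U(\nu),\mu_\nu)$ and $(\tilde U(\nu),\mu_\nu)$ with the same density.
\end{assumption}

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{ass:stat}, there are $c>0$ and $\phi,h\in C^\infty(\T)$ such that (E1) and (E2) hold, with $\Sigma=\{(x,DU(\nu)(x)):x\in\T,\ \nu\in\cO\}$, and
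\[
\tilde K(\mu_\nu)=cK(\mu_\nu)+\rho\phi-L\phi+h+\kappa(\nu)\qquad\text{for all }\nu\in\cO,
\]
where $\kappa(\nu)$ is a number.
\end{theorem}

\begin{proof}
\emph{Step 1: rigidity.} The maximum principle, the gradient estimate for equations with quadratic growth \cite[Ch.~4]{LU} and Schauder estimates bound $U(\nu)$ and $\tilde U(\nu)$ in every $C^k$, uniformly in $\nu$. For two stationary equilibria of $\Gamma$, integration by parts gives
\[
\rho\ip{u-u'}{\nu-\nu'}=\int\big[\mu\,\beta(Du',Du)+\mu'\beta(Du,Du')\big]dx+\ip{K(\mu)-K(\mu')}{\mu-\mu'},
\]
where $\beta(q,p)=H(x,q)-H(x,p)-H_p(x,p)\cdot(q-p)$ is positive for $q\neq p$.

If $\ip{U(\nu_n)-U(\nu)}{\nu_n-\nu}\to0$, then each of the three nonnegative terms tends to zero. By compactness, $DU(\nu_n)\to DU(\nu)$ uniformly and $\mu_{\nu_n}\to\mu_\nu$ weakly. The second equation in \eqref{eq:stat} then gives $\nu_n\to\nu$ weakly. Thus $U$ satisfies Propositions~\ref{prop:est}(iii) and~\ref{prop:S}. Apart from boundedness, nothing else about $U$ was used in Propositions~\ref{prop:var} and~\ref{prop:rigid}, so these hold here too.

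\emph{Step 2: an oscillating inflow.} Fix $\nu\in\cO$, $k\in\mathbb Z^d\setminus\{0\}$ and a small $\eps>0$. Put
\[
\nu_n=\nu+\eps\cos(2\pi nk\cdot x),\qquad e_n=e^{-2\pi ink\cdot x},\qquad q=4\pi^2k^\top\Lambda k .
\]
Write $\mu_n=\mu_{\nu_n}$, $b_n=H_p(\cdot,DU(\nu_n))$, $\tilde b_n=\tilde H_p(\cdot,D\tilde U(\nu_n))$ and $I_n(g)=\int ge_n\mu_n\,dx$. The weak form of the Fokker--Planck equation is
\[
\int(\rho\zeta-L\zeta+b_n\cdot D\zeta)\,\mu_n\,dx=\rho\int\zeta\nu_n\,dx.
\]
Let $g$ range over a bounded subset of $C^\infty(\T;\mathbb C)$, and take $\zeta=ge_n/(n^2q)$. We get
\[
I_n(g)+n^{-1}I_n(g_1)=\frac{\rho\eps}{2n^2}\int\frac gq\,dx+O(n^{-3}),
\]
where $g_1$ also ranges over a bounded subset of $C^\infty$. Trivially $I_n=O(1)$ on every such subset. The identity improves this to $O(n^{-1})$, then to $O(n^{-2})$, and finally to
\begin{equation}\label{eq:In}
I_n(g)=\frac{\rho\eps}{2n^2}\int\frac gq\,dx+O(n^{-3}).
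\end{equation}

\emph{Step 3: the diffusion and the drift.} The difference of the two Fokker--Planck equations is
\begin{equation}\label{eq:diff}
\int\big[(\Lambda-\tilde\Lambda):D^2\zeta-(b_n-\tilde b_n)\cdot D\zeta\big]\mu_n\,dx=0.
\end{equation}
Take $\zeta=\chi e_n$ with $\chi$ smooth, and apply \eqref{eq:In}. The leading term gives $\int\chi\,k^\top(\Lambda-\tilde\Lambda)k/q\,dx=0$. Since $\chi$ and $k$ are arbitrary, $\tilde\Lambda=\Lambda$. With the second-order term gone, the same choice of $\zeta$ gives
\begin{equation}\label{eq:bn}
\int\chi\,(b_n-\tilde b_n)\cdot k/q\,dx\to0.
\end{equation}
Since $U$ is bounded in $C^1$, we have $\ip{U(\nu_n)-U(\nu)}{\nu_n-\nu}\to0$. By Step~1, $b_n\to H_p(\cdot,DU(\nu))$ uniformly and $\mu_n\to\mu_\nu$ weakly. If $v$ is a limit point of $\tilde U(\nu_n)$, then \eqref{eq:diff} and its analogue for $\nu$ show that $\mu_\nu[\tilde H_p(\cdot,Dv)-\tilde H_p(\cdot,D\tilde U(\nu))]$ is divergence free. As before, strict convexity gives $Dv=D\tilde U(\nu)$. Passing to the limit in \eqref{eq:bn}, for all $\chi$ and $k$, yields
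\[
\tilde H_p(\cdot,D\tilde U(\nu))=H_p(\cdot,DU(\nu)).
\]

Steps 1 and 2 in the proof of Theorem~\ref{thm:main} now apply, with the variable $s$ omitted. They give $D\tilde U=cDU+D\phi$ and (E2). Subtracting $c$ times the first equation in \eqref{eq:stat} from its counterpart for $\tilde\Gamma$ gives the formula for $\tilde K$.
\end{proof}

\section{Examples}

We give three infinite-horizon examples that show the role of the hypotheses in Theorem~\ref{thm:main}.

\emph{A single steady state is not enough.} Let $\mu\in\D$. Choose any $\sigma>0$, any $\rho>0$ and any smooth, strictly positive definite kernel $k$. Put $\Lambda=\sigma I$, $H=|p|^2/2$, $u=-\sigma\log\mu$, and
\[
K(m)=\rho u-\sigma\Delta u+\tfrac12|Du|^2+\int k(\cdot,y)\big(m(y)-\mu(y)\big)\,dy.
\]
This game is strictly monotone, and $(u,\mu)$ is a time-independent solution of \eqref{eq:mfg}. One stationary density therefore says nothing about $\sigma$, $\rho$ or $k$.

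\emph{Strictness cannot be dropped.} Let $d=2$ and $\Lambda=I$. Let $K_0$ be a strictly monotone pairwise cost on the circle, and let $m^1,m^2$ be the marginals of $m$. Consider
\begin{align*}
H&=\tfrac12p_1^2+\tfrac12p_2^2,& K(m)&=K_0(m^1)(x_1)+K_0(m^2)(x_2),\\
\tilde H&=\tfrac12p_1^2+\tfrac14p_2^2,& \tilde K(m)&=K_0(m^1)(x_1)+2K_0(m^2)(x_2).
\end{align*}
Both games are monotone, but not strictly. Let $u^1,u^2$ be the value functions of the one-dimensional game started from $m^1,m^2$. Then $u=u^1+u^2$ and $\tilde u=u^1+2u^2$ solve the two HJB equations and produce the same drift. So the flows agree for every initial density. However, (E2) would require $c\tilde H_{pp}=H_{pp}$, which is impossible.

\emph{The Hamiltonian cannot depend arbitrarily on the whole density.} Given a strictly monotone game with equilibria from all of $\D$, put
\[
\tilde H(x,p,m)=\tfrac12|p|^2+H_p\big(x,DU(m)(x),m(x)\big)\cdot p,\qquad\tilde K=0,\qquad\tilde\Lambda=\Lambda.
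\]
These agents are simply penalized for deviating from the observed drift. For any discount rate, $\tilde u=0$ reproduces every flow of the original game. Some restriction on how the population enters the reward is thus unavoidable.

\section{Conclusion}

We have shown that the condition which makes a mean-field equilibrium unique also makes the game identifiable from its population flows. Without observing actions or values, one recovers the diffusion exactly. One recovers the Hamiltonian and the interaction, on the momenta and densities that the data visit, up to scaling, shaping and an explicit change of discount rate. The last ambiguity vanishes for local interactions and, given all infinite-horizon flows, for pairwise interactions. With entry and exit, steady states give the corresponding result for nonlocal interactions.

These are uniqueness theorems for exact data from a family of equilibria, and they provide no error rates. A natural next step is a quantitative form of Proposition~\ref{prop:var}, which could lead to finite-sample bounds for estimators based on the linear problem for the momenta. Other questions left open here concern controlled diffusion, common noise, and populations made up of several unobserved types.

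\begin{thebibliography}{99}

\bibitem{HMC} M.~Huang, R.~Malham\'e, and P.~Caines, ``Large population stochastic dynamic games: Closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' {\em Commun. Inf. Syst.}, vol.~6, pp.~221--252, 2006.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, ``Mean field games,'' {\em Japan. J. Math.}, vol.~2, pp.~229--260, 2007.

\bibitem{AP} Y.~Achdou and A.~Porretta, ``Mean field games with congestion,'' {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~35, pp.~443--480, 2018.

\bibitem{NHR} A.~Y. Ng, D.~Harada, and S.~Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in {\em Proc. ICML}, 1999.

\bibitem{CCS} H.~Cao, S.~N. Cohen, and \L.~Szpruch, ``Identifiability in inverse reinforcement learning,'' in {\em Proc. NeurIPS}, 2021.

\bibitem{Rust} J.~Rust, ``Structural estimation of Markov decision processes,'' in {\em Handbook of Econometrics}, vol.~4, pp.~3081--3143, 1994.

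\bibitem{MT} T.~Magnac and D.~Thesmar, ``Identifying dynamic discrete decision processes,'' {\em Econometrica}, vol.~70, pp.~801--816, 2002.

\bibitem{AM} S.~Armstrong and S.~Mindermann, ``Occam's razor is insufficient to infer the preferences of irrational agents,'' in {\em Proc. NeurIPS}, 2018.

\bibitem{ZBD} B.~D. Ziebart, J.~A. Bagnell, and A.~K. Dey, ``Modeling interaction via the principle of maximum causal entropy,'' in {\em Proc. ICML}, 2010.

\bibitem{Yang} J.~Yang, X.~Ye, R.~Trivedi, H.~Xu, and H.~Zha, ``Deep mean field games for learning optimal behavior policy of large populations,'' in {\em Proc. ICLR}, 2018.

\bibitem{Chen} Y.~Chen, L.~Zhang, J.~Liu, and S.~Hu, ``Individual-level inverse reinforcement learning for mean field games,'' in {\em Proc. AAMAS}, pp.~253--262, 2022.

\bibitem{AKS1} B.~Anahtarci, C.~D. Kariksiz, and N.~Saldi, ``Maximum causal entropy IRL in mean-field games and GNEP framework for forward RL,'' {\em J. Mach. Learn. Res.}, vol.~26, no.~121, pp.~1--40, 2025.

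\bibitem{AKS2} B.~Anahtarci, C.~D. Kariksiz, and N.~Saldi, ``Kernel based maximum entropy inverse reinforcement learning for mean-field games,'' arXiv:2507.14529, 2025.

\bibitem{Alkir} \c{S}.~K. Alk{\i}r, N.~Sald{\i}, B.~Anahtarc{\i}, and C.~D. Kar{\i}ks{\i}z, ``Maximum entropy inverse reinforcement learning for mean-field games with average reward,'' arXiv:2606.16759, 2026.

\bibitem{Liao} J.~Liao, E.~X. Fang, Z.~Yang, and V.~Tarokh, ``Uncovering incentives in large populations: Statistical foundations of inverse mean-field games,'' arXiv:2612.20665, 2026.

\bibitem{LaLa} G.~Lambrecht and M.~Lauri\`ere, ``Inverse problems for costs and controls in LQG MFGs via mean field trajectories,'' arXiv:2606.09302, 2026.

\bibitem{DLOY} L.~Ding, W.~Li, S.~Osher, and W.~Yin, ``A mean field game inverse problem,'' {\em J. Sci. Comput.}, vol.~92, 2022.

\bibitem{LMZ} H.~Liu, C.~Mou, and S.~Zhang, ``Inverse problems for mean field games,'' {\em Inverse Problems}, vol.~39, 085003, 2023.

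\bibitem{Klib} M.~V. Klibanov, ``A coefficient inverse problem for the mean field games system,'' {\em Appl. Math. Optim.}, vol.~88, 2023.

\bibitem{RSW} K.~Ren, N.~Soedjak, and K.~Wang, ``Unique determination of cost functions in a multipopulation mean field game model,'' {\em J. Differential Equations}, 2025.

\bibitem{LLZ} H.~Liu, C.~W.~K. Lo, and S.~Zhang, ``Decoding a mean field game by the Cauchy data around its unknown stationary states,'' {\em J. London Math. Soc.}, 2025.

\bibitem{Guan} V.~Guan {\em et al.}, ``Identifying drift, diffusion, and causal structure from temporal snapshots,'' arXiv:2410.22729, 2024.

\bibitem{Marg} ``On the identifiability of autonomous stochastic differential equations from time marginals,'' arXiv:2612.19814, 2026.

\bibitem{AR} R.~Allen and J.~Rehbeck, ``Identification with additively separable heterogeneity,'' {\em Econometrica}, vol.~87, pp.~1021--1054, 2019.

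\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva, {\em Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{Aro} D.~G. Aronson, ``Non-negative solutions of linear parabolic equations,'' {\em Ann. Scuola Norm. Sup. Pisa}, vol.~22, pp.~607--694, 1968.

\bibitem{Lun} A.~Lunardi, {\em Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.

\bibitem{LU} O.~A. Ladyzhenskaya and N.~N. Ural'tseva, {\em Linear and Quasilinear Elliptic Equations}. Academic Press, 1968.

\end{thebibliography}
\end{document}
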